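# A Short Proof of the Unique Polyhedral Representation of Minimum Norm Solutions to Convex Multiparametric Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract—** An elementary proof is given of a theorem of Spjøtvold, Tøndel and Johansen: for a convex multiparametric quadratic program (mp-QP) that is solvable on a full-dimensional parameter set, minimum norm selection determines unique polyhedral regions with disjoint interiors, each carrying an affine optimizer. The proof rests on one lexicographic optimality condition, which is convex in the decision variable and the parameter together once the active set is fixed. It needs neither a null space decomposition nor the theory of strictly convex mp-QPs. Continuity of the selection follows in a few lines when the optimal set mapping is lower semicontinuous.

**Index Terms—** Multiparametric programming, quadratic programming, minimum norm selection, lexicographic optimality condition.

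## I. INTRODUCTION

Explicit model predictive control relies on the piecewise affine structure of solutions to mp-QPs [3]. When the Hessian is singular, an arbitrary choice among the optimizers can produce overlapping regions and a discontinuous control law. Spjøtvold, Tøndel and Johansen showed that minimum norm selection gives a unique, non-intersecting representation [1, Theorem 4], which is continuous whenever the optimal set mapping is [1, Theorem 5]. See also their journal paper [2]; all numbering and comparisons below refer to [1].

The proof in [1] has two stages. The optimal set is first parametrized by a null space method. The norm is then minimized in a second, strictly convex mp-QP, to which the results of [3] and [4] are applied, and the outcome is shown to be independent of the null space basis. Continuity is obtained from Berge's maximum theorem.

Several related results are known. Finzel and Li [5] obtain piecewise affine least norm selections in the setting of piecewise polyhedral multifunctions, although piecewise affinity alone does not single out a partition. Han and Pang [6] study continuous selections for variational inequalities. Lexicographic perturbation, a classical remedy for degeneracy, gives unique non-overlapping regions for multiparametric linear programs [7] and has also been used for complementarity problems [8]. Taking convex combinations of solutions with the same active pattern is a standard device of the optimal partition approach [9].

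We combine the last two ideas to treat the cost and the norm in a single stage. For a fixed active set, being the minimum norm optimizer is a lexicographic condition that is convex in $(x,\theta)$. The selection therefore has a convex graph over the parameters that share this active set. A function with a convex graph is affine, and disjoint convex sets have closures with disjoint interiors. It remains only to see that the closures are polyhedra.

Sections III-A and III-B contain this proof, with strictly convex problems included as a special case. Section III-C verifies that the full-dimensional regions are exactly those of [1], so that [1, Theorem 4] is recovered for the construction stated there. Section IV treats continuity.

## II. PRELIMINARIES

### A. Problem setup

Consider

$$\min_{x\in\mathcal P(\theta)} f(x,\theta),\qquad f(x,\theta)\triangleq\tfrac12x^THx+\theta^TF^Tx+c^Tx, \tag{1}$$

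where $\mathcal P(\theta)\triangleq\{x\in\mathbb R^n\mid Ax\le b+S\theta\}$, the matrix $H$ is symmetric positive semidefinite, and $\theta$ ranges over a polyhedron $\Theta\subseteq\mathbb R^s$. Polyhedra are closed and convex. The gradient is denoted

$$g(x,\theta)\triangleq Hx+F\theta+c.$$

Let $X^*(\theta)$ be the optimal set and $\Theta^*\triangleq\{\theta\in\Theta\mid X^*(\theta)\neq\emptyset\}$. As in [1], $\Theta^*$ is assumed to be full-dimensional. No boundedness or constraint qualification is assumed. For $\theta\in\Theta^*$, the closed convex set $X^*(\theta)$ has a unique element $x^*(\theta)$ of least Euclidean norm.

Index subscripts on $A$, $b$ and $S$ select rows. The active set of a feasible point is $\mathcal A(x,\theta)\triangleq\{i\mid A_ix=b_i+S_i\theta\}$.

**Definition 1 (Cell and region):** For an index set $J$, let

$$C_J\triangleq\{\theta\in\Theta^*\mid \mathcal A(x^*(\theta),\theta)=J\},\qquad R_J\triangleq\operatorname{cl}C_J,$$

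$$G_J\triangleq\{(x^*(\theta),\theta)\mid\theta\in C_J\}.$$

We call $C_J$ a *cell* and $R_J$ a *region*, and consider only those $J$ with $C_J\ne\emptyset$.

The cells are finite in number, partition $\Theta^*$, and depend on the problem data alone.

### B. Facts from convex analysis

For a cone $K$, put $K^+\triangleq\{v\mid v^Td\ge0\ \ \forall d\in K\}$. The relative interior of $C$ is denoted $\operatorname{ri}C$. We use three textbook facts.

- **(F1)** If $K$ is a polyhedral cone, then so is $K^+$ [10, §19].
- **(F2)** A nonempty convex set $C$ has nonempty relative interior, has the same interior as $\operatorname{cl}C$, and lies in the closure of $\operatorname{ri}C$ [10, §6]. An affine function that is nonnegative on $C$ and zero at a point of $\operatorname{ri}C$ is zero on $C$.
- **(F3)** A feasible problem (1) attains its minimum if and only if $(c+F\theta)^Td\ge0$ whenever $Ad\le0$ and $Hd=0$ [10, Theorem 27.3], [11].

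Fact (F3) serves only to show that $\Theta^*$ is convex: the parameters with $\mathcal P(\theta)\neq\emptyset$ form a convex set, and each inequality in (F3) is affine in $\theta$.

## III. CONVEX MP-QP

### A. Lexicographic cone condition

For $x\in\mathcal P(\theta)$ with active set $J$, define the polyhedral cones

$$T_J\triangleq\{d\mid A_Jd\le0\},\qquad D(x,\theta)\triangleq\{d\in T_J\mid g(x,\theta)^Td=0,\ Hd=0\}.$$

Note that $I\subseteq J$ implies $T_I^+\subseteq T_J^+$.

Write $u\succeq0$ if $u=0$ or the first nonzero entry of $u$ is positive. Such vectors form a convex cone. Part (i) of the next lemma is the usual optimality condition, together with Mangasarian's description of the optimal set [12].

**Lemma 1 (Optimality condition):** Let $\theta\in\Theta$ and $x\in\mathcal P(\theta)$, and put $J=\mathcal A(x,\theta)$, $g=g(x,\theta)$ and $D=D(x,\theta)$.

(i) The point $x$ is optimal if and only if $g\in T_J^+$. In that case $X^*(\theta)=\mathcal P(\theta)\cap(x+D)$.

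(ii) The point $x$ is the minimum norm optimizer if and only if $g\in T_J^+$ and $x\in D^+$, or equivalently

$$\big(g^Td,\ \ d^THd,\ \ x^Td\big)\succeq0\qquad\forall d\in T_J. \tag{2}$$

*Proof:* Every feasible point is $x+d$ for some $d\in T_J$. Conversely, if $d\in T_J$, then $x+td$ is feasible for small $t>0$. Moreover,

$$f(x+td,\theta)-f(x,\theta)=t\,g^Td+\tfrac12t^2d^THd,$$

$$\|x+td\|^2-\|x\|^2=2t\,x^Td+t^2\|d\|^2.$$

If $g^Td<0$ for some $d\in T_J$, a small step lowers the cost. Otherwise both terms in the first expansion are nonnegative, and both vanish exactly when $d\in D$, since $d^THd=0$ is equivalent to $Hd=0$. This proves (i).

Let $x$ be optimal. If $x^Td<0$ for some $d\in D$, a small step gives a shorter optimizer. Otherwise the second expansion shows that every other optimizer is longer. Since $d^THd\ge0$, condition (2) restates $g\in T_J^+$ and $x\in D^+$. ■

### B. Uniqueness of the optimizer function and its regions

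**Lemma 2 (Convex graph):** The sets $G_J$ and $C_J$ are convex, and $x^*$ agrees on $C_J$ with an affine function $x_J$, which is unique on the affine hull of $C_J$.

*Proof:* By Lemma 1, $G_J$ consists of the pairs $(x,\theta)\in\mathbb R^n\times\Theta$ that satisfy the constraints in $J$ with equality, the other constraints strictly, and (2). For each fixed $d$, the vector in (2) is affine in $(x,\theta)$. All these conditions are therefore convex, and so are $G_J$ and its projection $C_J$.

Only one point of $G_J$ lies over each $\theta\in C_J$. Hence $x^*$ preserves convex combinations on $C_J$, and so extends uniquely to an affine function on the affine hull. ■

We extend $x_J$ affinely to $\mathbb R^s$ if necessary and put $g_J(\theta)\triangleq g(x_J(\theta),\theta)$. Since $x_J$ is continuous,

$$\operatorname{cl}G_J=\{(x_J(\theta),\theta)\mid\theta\in R_J\}. \tag{3}$$

**Lemma 3 (Polyhedral closure):** Let $\theta_0\in C_J$, $x_0=x^*(\theta_0)$ and $D_0=D(x_0,\theta_0)$. Let $Q(\theta_0)$ be the set of $(x,\theta)\in\mathbb R^n\times\Theta$ with

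$$x\in\mathcal P(\theta),\quad A_Jx=b_J+S_J\theta,\quad g(x,\theta)\in T_J^+,\quad x\in D_0^+. \tag{4}$$

Then $Q(\theta_0)$ is a polyhedron contained in $\operatorname{cl}G_J$, and it equals $\operatorname{cl}G_J$ if $\theta_0\in\operatorname{ri}C_J$.

*Proof:* The set is a polyhedron by (F1), and contains $(x_0,\theta_0)$ by Lemma 1. Take $(x_1,\theta_1)\in Q(\theta_0)$. For $0\le t<1$, the point

$$(x_t,\theta_t)=(1-t)(x_0,\theta_0)+t(x_1,\theta_1)$$

lies in $Q(\theta_0)$ and has active set exactly $J$. For $d\in T_J$,

$$g(x_t,\theta_t)^Td\ \ge\ (1-t)\,g(x_0,\theta_0)^Td\ \ge\ 0,$$

so $D(x_t,\theta_t)\subseteq D_0$. Lemma 1(ii) gives $(x_t,\theta_t)\in G_J$, and letting $t\to1$ proves the inclusion.

Now let $\theta_0\in\operatorname{ri}C_J$. For $d\in D_0$, the affine function $g_J(\theta)^Td$ is nonnegative on $C_J$ and zero at $\theta_0$, hence zero on $C_J$ by (F2). Thus $D_0\subseteq D(x,\theta)$ for all $(x,\theta)\in G_J$. By Lemma 1(ii), the closed set $Q(\theta_0)$ contains $G_J$. ■

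**Theorem 1 (Unique non-intersecting solution):** Consider problem (1) with $\Theta^*$ full-dimensional. The regions $R_J$, and the affine functions $x_J$ on them, are uniquely determined by the problem data. Moreover:

(i) Each $R_J$ is a polyhedron, and $x_J(\theta)$ is optimal for (1) at every $\theta\in R_J$. It equals $x^*(\theta)$ on $C_J$, in particular on the interior of $R_J$.

(ii) If $J\neq J'$, then $\dim(R_J\cap R_{J'})\le s-1$.

(iii) The union of the full-dimensional regions is $\Theta^*$.

Consequently, with any rule for breaking ties on common boundaries,

$$\hat x(\theta)\triangleq x_J(\theta)\quad\text{if }\theta\in R_J,\ \dim R_J=s, \tag{5}$$

is a piecewise affine optimal solution of (1) on $\Theta^*$.

*Proof:* Uniqueness follows from Definition 1 and Lemma 2.

(i) Choose $\theta_0\in\operatorname{ri}C_J$. By (3) and Lemma 3,

$$R_J=\{\theta\mid(x_J(\theta),\theta)\in Q(\theta_0)\}, \tag{6}$$

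which is a polyhedron. For $\theta\in R_J$, the point $x_J(\theta)$ is feasible, its active set contains $J$, and $g_J(\theta)\in T_J^+$. It is optimal by Lemma 1(i). By (F2), the interior of $R_J$ lies in $C_J$.

(ii) The interior of the convex set $R_J\cap R_{J'}$ lies in $C_J\cap C_{J'}=\emptyset$.

(iii) The lower-dimensional cells lie in finitely many hyperplanes. Since $\Theta^*$ is convex and full-dimensional, the union of the remaining cells is dense in it. Their finitely many closures therefore cover $\Theta^*$, and they lie in $\Theta^*$ by (i). ■

Property (ii) is what [1, Definition 5] calls non-intersecting.

### C. Agreement with the two-stage construction

Fix $\theta_0\in C_J$, with $x_0$ and $D_0$ as in Lemma 3. Let $I\subseteq J$ index the constraints that are active on all of $X^*(\theta_0)$, and choose a matrix $L$ with $T_I^+=\{v\mid Lv\ge0\}$. The construction in [1] minimizes the norm over

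$$Y(\theta)\triangleq\{x\in\mathcal P(\theta)\mid A_Ix=b_I+S_I\theta,\ Lg(x,\theta)\ge0\}. \tag{7}$$

We show below that $Y(\theta_0)=X^*(\theta_0)$, so the minimizer at $\theta_0$ is $x_0$. Written in the variable $x$, the region [1, (30)] is the set $\tilde R(\theta_0)$ of all $\theta\in\Theta$ for which some $x$ satisfies:

- **(a)** $x\in Y(\theta)$;
- **(b)** every constraint of (7) that is active at $(x_0,\theta_0)$ is active at $(x,\theta)$;
- **(c)** $x^Td\ge0$ for every feasible direction $d$ of $Y(\theta_0)$ at $x_0$.

Indeed, [1] substitutes $x=K_\theta\theta+K_pp+k$, where the columns of $K_p$ form a basis of $\ker A_I$. The gradient of $\frac12\|x\|^2$ in $p$ is $K_p^Tx$ and the directions are $d=K_pe$, so (c) is the normal cone condition used there. Conditions (b) and (c) make $x$ the shortest solution of the equations in (b), which is the affine function of [1]. Those equations are left implicit in [1], where cases in which they restrict $\theta$ are set aside as lower-dimensional (cf. [1, Remark 1]). We retain them, and so cover these cases too.

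**Proposition 1:** For every $\theta_0\in C_J$, the set $\tilde R(\theta_0)$ is a polyhedron independent of $K_p$ and $L$, and $\theta_0\in\tilde R(\theta_0)\subseteq R_J$. On this set the only solution of (a)–(c) is $x=x_J(\theta)$. As $\theta_0$ ranges over $\Theta^*$, the full-dimensional sets $\tilde R(\theta_0)$ are exactly the full-dimensional regions of Definition 1.

*Proof:* By Lemma 1(i), the gradient is constant on $X^*(\theta_0)$, and $D_0$ is the cone of feasible directions of that set at $x_0$. In particular $D_0\subseteq\ker A_I$. For each $i\notin I$, take an optimizer at which constraint $i$ is inactive. The average $\bar x$ of these points and $x_0$ is an optimizer with active set $I$. Lemma 1(i) at $\bar x$ puts the common gradient in $T_I^+$, so $X^*(\theta_0)\subseteq Y(\theta_0)$. The same lemma gives the reverse inclusion.

Thus (c) reads $x\in D_0^+$, and $(x_0,\theta_0)$ satisfies (a)–(c). Since $T_I^+\subseteq T_J^+$, conditions (a)–(c) imply (4). Lemma 3 and (3) then give $\theta\in R_J$ and $x=x_J(\theta)$. Substituting this into (a)–(c) shows that $\tilde R(\theta_0)$ is a polyhedron. The basis $K_p$ does not appear. The conditions involving $L$ say only that $g(x,\theta)$ lies in the smallest face of $T_I^+$ containing $g(x_0,\theta_0)$.

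Suppose $\tilde R(\theta_0)$ is full-dimensional. On it, the equations in (b) hold with $x=x_J(\theta)$, and (a) gives

$$g_J(\theta)^Td=0\qquad\forall d\in\ker A_I. \tag{8}$$

These equations are affine in $\theta$, so they hold for all $\theta$. Now let $\theta\in C_J$. By (8), $D_0\subseteq D(x_J(\theta),\theta)$, so Lemma 1(ii) gives (c). For (a), note that $\bar d=\bar x-x_0$ satisfies $A_I\bar d=0$ and $A_i\bar d<0$ for $i\in J\setminus I$. If $d\in T_I$, then $d+t\bar d\in T_J$ for large $t$, and

$$g_J(\theta)^Td=g_J(\theta)^T(d+t\bar d)\ge0.$$

Hence $C_J\subseteq\tilde R(\theta_0)$, and taking closures gives $\tilde R(\theta_0)=R_J$.

Conversely, the sets $\tilde R(\theta_0)$ with $\theta_0\in C_J$ cover $C_J$. They are finite in number: with one $L$ fixed for each $I$, each is determined by $I$ and the constraints listed in (b). If $C_J$ is full-dimensional, then so is one of them. ■

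*Remark 1:* A full-dimensional region is not repeated under different labels of [1]. If $\theta_0,\theta_0'\in C_J$ both produce it, the proof gives $D_0\subseteq D_0'\subseteq D_0$. Then $I=\{i\in J\mid A_id=0\ \forall d\in D_0\}$ is the same for both. Applying (b) in both directions shows that the second-stage active sets agree as well.

Theorem 1, Proposition 1 and Remark 1 give every assertion of [1, Theorem 4].

## IV. ON THE CONTINUITY OF THE MINIMUM NORM SOLUTION

**Definition 2 (Lower semicontinuity):** The map $X^*$ is lower semicontinuous on $\Theta^*$ if, whenever $\theta_k\to\theta$ in $\Theta^*$ and $y\in X^*(\theta)$, there are $y_k\in X^*(\theta_k)$ with $y_k\to y$.

This is the sequential form of [1, Definition 9]. A continuous point-to-set map has this property, so the next theorem contains [1, Theorem 5]. The comparison of norms in its proof is the usual one for minimal selections [13].

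**Theorem 2 (Continuity):** If $X^*$ is lower semicontinuous on $\Theta^*$, then $\hat x=x^*$, and this function is continuous on $\Theta^*$.

*Proof:* Let $\theta\in R_J$. Choose $\theta_k\in C_J$ with $\theta_k\to\theta$, and $y_k\in X^*(\theta_k)$ with $y_k\to x^*(\theta)$. Then

$$\|x_J(\theta)\|=\lim\|x^*(\theta_k)\|\le\lim\|y_k\|=\|x^*(\theta)\|.$$

Since $x_J(\theta)$ is optimal, it equals $x^*(\theta)$. Thus $\hat x=x^*$, and this function is affine on each of finitely many closed sets covering $\Theta^*$. It is therefore continuous. ■

The two sufficient conditions of [1, Corollary 3] can also be treated directly.

**Corollary 1:** Suppose that either

(i) for each $\theta\in\Theta^*$, the equations $Hd=0$ and $(c+F\theta)^Td=0$ imply $d=0$, or

(ii) $F=0$.

Then $\hat x=x^*$ is continuous and $X^*$ is lower semicontinuous on $\Theta^*$.

*Proof:* If $Hd=0$, then $g(x,\theta)^Td=(c+F\theta)^Td$. Let $\theta\in R_J$ and $\theta_0\in\operatorname{ri}C_J$. In case (i), $D(x_J(\theta),\theta)=\{0\}$. In case (ii),

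$$D(x_J(\theta),\theta)\subseteq\{d\in T_J\mid Hd=0,\ c^Td=0\}=D_0.$$

In both cases, (6) and Lemma 1(ii) give $x_J(\theta)=x^*(\theta)$, and continuity follows as before.

Moving the origin to a point $y$ replaces $b$ by $b-Ay$ and $c$ by $c+Hy$, up to a cost term independent of $x$. This preserves (i) and (ii). Hence the point of $X^*(\theta)$ nearest to any fixed $y$ is continuous in $\theta$, which supplies the sequence in Definition 2. ■

*Remark 2:* Corollary 3 of [1] also asserts upper semicontinuity of $X^*$, meaning that each open set containing $X^*(\theta_0)$ contains $X^*(\theta)$ for all nearby $\theta$. We neither use nor claim this. It can fail in case (ii) when the optimal sets are unbounded, as the first example shows.

## V. EXAMPLES

Constraints are numbered as listed. Consider first

$$\min_{x\in\mathbb R^2}\{-x_1-x_2\mid x_1+x_2\le\theta,\ x_1\le1\},\qquad\theta\in[0,4].$$

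The cells are $C_{\{1\}}=[0,2)$ and $C_{\{1,2\}}=[2,4]$, with affine functions $(\theta/2,\theta/2)$ and $(1,\theta-1)$. On the second cell, $D_0$ is the ray through $(-1,1)$, and the last condition in (4) gives the boundary $\theta\ge2$. Since $F=0$, the selection is continuous. Yet the open set

$$\{x\mid |x_1+x_2-1|<1/(1+\|x\|)\}$$

contains the half-line $X^*(1)$ and no other $X^*(\theta)$, so $X^*$ is not upper semicontinuous. Theorem 2 applies here, although the hypothesis of [1, Theorem 5] fails.

Consider next

$$\min_{x\in\mathbb R}\{\theta x\mid x\le2,\ -x\le-1\},\qquad\theta\in[-1,1].$$

At $x=2$, condition (2) reduces to $(-\theta,0,-2)\succeq0$, so $C_{\{1\}}=[-1,0)$. At $x=1$, it reduces to $(\theta,0,1)\succeq0$, so $C_{\{2\}}=[0,1]$. Both affine functions are optimal at $\theta=0$, but only the second has minimum norm there. This is why $\hat x$ and $x^*$ must be distinguished on boundaries when $X^*$ is not lower semicontinuous.

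## VI. CONCLUSIONS

For a fixed active set, the graph of the minimum norm optimizer of a convex mp-QP is convex. When the problem is solvable on a full-dimensional parameter set, this observation and textbook convex analysis yield the unique non-intersecting polyhedral representation of [1], with no auxiliary parametric program. The resulting optimizer function is continuous if the optimal set mapping is lower semicontinuous, in particular if the parameter enters only the constraints.
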